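# Displacement rank versus growth in Gaussian elimination with no pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random multipliers can replace pivoting, and structured multipliers are cheaper than general ones. We ask how much stability a given displacement rank can provide. Let an $n\times n$ input with condition number at most $\kappa$ be multiplied on both sides by polynomially conditioned random matrices of displacement rank at most $d$, drawn independently of the input. For $\kappa\ge n$ and $8\le d\le cn/(\log\kappa\,\log^2n)$, we prove that the least growth factor that can be guaranteed for every such input with probability $1/2$ is $\exp\Theta(\sqrt{(n\log\kappa)/d})$. The lower bound holds for every distribution of the multipliers. The upper bound is attained by new real Toeplitz-like multipliers, which can be applied to a vector in $O(dn\log n)$ flops.

**2020 Math. Subject Classification:** 65F05, 65F35, 15B05, 60B20

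**Key Words:** Gaussian elimination, Growth factor, Randomized preconditioning, Displacement rank

## 1 Gaussian elimination with structured multipliers

Gaussian elimination with no pivoting (GENP) needs well conditioned leading blocks. Pan, Qian and Zheng [PQZ09] seek to produce them by replacing an input $A$ with $XAY$ for random $X$ and $Y$. Their analysis assumes Gaussian multipliers, whereas their tests use circulant and Householder multipliers. In their Section 7 they note that the analysis does not cover structured multipliers.

Unstructured multipliers are now well understood. Haar orthogonal multipliers give polynomial growth [DGR23], and a single one gives growth $O(n^{3/2}\sqrt{\log n})$ with any fixed probability below 1 [U26]. Random Toeplitz and circulant multipliers remove singular leading blocks in exact arithmetic [KS91], [PZ17]. Numerically, one Gaussian circulant multiplier fails on certain well conditioned inputs [PQY15], [PZ17]. These two papers are the closest to ours. For other structured choices, such as multipliers on both sides or products of circulant and skew circulant matrices, [PQY15, Section 1.4] reports neither hard inputs nor proofs of safety.

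Circulant, Toeplitz, Hankel and Householder matrices, and short products of them, all have small displacement rank. So we ask: *what is the best that any multipliers of displacement rank $d$ can do?* The answer is governed by

$$H=\sqrt{\frac{n\log\kappa}{d}},\tag{1.1}$$

where $\kappa$ bounds the condition number of the input.

Theorem 4.1 shows that every distribution of polynomially conditioned multipliers has an input with growth $e^{cH}$, provided that $\kappa$ exceeds an absolute constant and $H\ge C(\log\kappa+\log^2n)$. Theorem 7.1 gives multipliers of displacement rank $O(d)$ whose growth is likely to be at most $\exp O(\sqrt{n\tau/d}+\tau\log n)$, where $\tau=\log(n\kappa)$. The exponents match up to a constant factor in the range stated in the abstract. In particular, for $\kappa=n$ and $0<\alpha<1$, displacement rank $n^\alpha$ yields optimal growth $\exp(n^{(1-\alpha)/2+o(1)})$.

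Several of our tools are borrowed. The lower bound uses the decay of singular values under displacement structure [BT17], a commutator estimate in the spirit of [BD14], Gaussian determinant estimates in the spirit of [B99], and exponential reweighting as in [HN96]. The upper bound uses the link between Perron roots and componentwise distance to singularity [R97], together with a level set iteration in the manner of [S65].

Section 2 collects definitions and auxiliary facts. Sections 3 and 4 prove the lower bound. Section 5 introduces our multipliers, Section 6 proves a deterministic scaling theorem, and Section 7 combines the results and lists their limitations.

## 2 Definitions and basic facts

### 2.1 General matrices and growth

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $n$ exceeds an absolute constant. We write $\|M\|$ for the spectral norm, $M^H$ for the Hermitian transpose, and $\operatorname{cond}M=\|M\|\,\|M^{-1}\|$. The $k\times k$ leading block of $M$ is $M^{(k)}$, and $S_k(M)$ is its Schur complement, with $S_0(M)=M$. Define

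$$g(M)=\max_{0\le k<n}\frac{\|S_k(M)\|}{\|M\|},\qquad \chi(M)=\|M\|\max_{1\le k\le n}\|(M^{(k)})^{-1}\|.$$

Both are infinite if a leading block is singular. The *growth factor* $g$ is within a factor $n$ of the entrywise growth factor. If $N_{ij}$ are the blocks of $M^{-1}$, then $(M^{(k)})^{-1}=N_{00}-N_{01}S_k(M)N_{10}$. With the definition of $S_k$ this gives

$$g(M)\le1+\chi(M),\qquad \chi(M)\le2(\operatorname{cond}M)^2g(M).\tag{2.1}$$

### 2.2 Structured matrices

Let $Z$ be the lower shift matrix, $Z_1$ the cyclic shift matrix, and $J=Z+Z^T$. We use the *displacement rank*

$$\operatorname{dr}X=\operatorname{rank}(JX-XJ).$$

It is subadditive under sums and products and invariant under inversion and Hermitian transposition. It is at most 4 for Toeplitz and Hankel matrices and at most 2 for Householder reflections. Hence it is $O(d)$ for the Toeplitz-like and Hankel-like matrices of displacement rank $d$ in [PQZ09]. Since $Z_1+Z_1^{-1}-J$ has rank 2,

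$$\operatorname{dr}X\le2\operatorname{rank}(Z_1X-XZ_1)+4.\tag{2.2}$$

### 2.3 Volumes

We write $\operatorname{vol}M$ for the product of the singular values of a rectangular matrix and $M_R$ for its submatrix with row set $R$. For a real vector $\psi$, let $\psi(R)=\sum_{i\in R}\psi_i$, let $\Sigma\psi$ be the sum of all coordinates, and let $e^\psi=\operatorname{diag}(e^{\psi_i})$.

We identify a $k$-dimensional subspace $E$ with a matrix whose columns are an orthonormal basis of it, and put $v_E(\psi)=\log\operatorname{vol}(e^\psi E)$. Adding $t$ to all coordinates of $\psi$ adds $kt$ to $v_E(\psi)$. Jacobi's identity for complementary minors gives

$$v_{E^\perp}(-\psi)=v_E(\psi)-\Sigma\psi.\tag{2.3}$$

The numbers $|\det E_{\mathcal S}|^2$ form a probability distribution on $k$-sets $\mathcal S$, called *volume sampling*. By the Cauchy–Binet formula, $\Pr\{R\subset\mathcal S\}=(\operatorname{vol}E_R)^2$ for $|R|\le k$, and $e^{2v_E(\psi)}=\mathbb E\,e^{2\psi(\mathcal S)}$. Therefore

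$$v_E(\psi)\ge\psi(R)+\log\operatorname{vol}E_R\qquad(\psi\ge0,\ |R|\le k).\tag{2.4}$$

### 2.4 Polynomials in Gaussian variables

We use the Carbery–Wright inequality [CW01]: a nonzero real polynomial $p$ of degree at most $l$ in independent standard Gaussian variables satisfies $\Pr\{|p|\le t\,\mathbb E|p|\}\le Cl\,t^{1/l}$.

**Lemma 2.1.** *Let a nonzero vector-valued function $f$ be affine in each of $N$ independent standard Gaussian vectors. Then $\mathbb E\|f\|^{-1/2}\le C^N(\mathbb E\|f\|^2)^{-1/4}$.*

*Proof.* Fix all vectors but the first. The inequality with $l=2$ bounds the conditional mean of $\|f\|^{-1/2}$ by $C\|\tilde f\|^{-1/2}$, where $\tilde f$ lists the coefficients of $f$ as an affine function of the first vector. Since $\mathbb E\|\tilde f\|^2=\mathbb E\|f\|^2$, induction applies. ☐

**Lemma 2.2.** *Let $f\ne0$ be a complex polynomial in $N\le n^3$ variables, of degree at most 2 in each. Let $\xi$ be a real standard Gaussian vector.*

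*a) If $f$ has total degree at most $r\ge1$ and $m(f)$ is its maximum modulus on the complex unit polydisc, then*
$$\Pr\{\|\xi\|_\infty\le n,\ |f(\xi)|<n^{-Cr}m(f)\}\le n^{-4r}.$$

*b) The probability that $\|\xi\|_\infty\le n$ and $f$ has a complex zero $w$ with $\|w-\xi\|_\infty\le n^{-C}$ is at most $n^{-3}$.*

*Proof.* Let $a$ be any coefficient of a univariate polynomial $p$ of degree at most 2. The Carbery–Wright inequality for $|p|^2$ gives

$$\mathbb E|p(\xi_1)|^{-1/4}\le C|a|^{-1/4}.\tag{2.5}$$

a) Write $f=\sum a_\alpha x^\alpha$ and choose $\alpha$ maximizing $|a_\alpha|(3Nn)^{|\alpha|}$. There are at most $(N+1)^r$ monomials, so $|a_\alpha|\ge n^{-Cr}m(f)$. Integrate out the at most $r$ variables of $x^\alpha$ by (2.5), each time keeping the power that occurs in $x^\alpha$. The remaining polynomial has constant term $a_\alpha$. On the cube of radius $n$, its other terms total at most $|a_\alpha|\sum_{l\ge1}3^{-l}=|a_\alpha|/2$ in modulus. Apply Markov's inequality.

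b) Fix a multi-index $\alpha\ne0$ and condition on the variables outside its support. Let $a$ be the largest modulus of a coefficient of the resulting polynomial, which is almost surely positive. On the cube, $|\partial^\alpha f(\xi)|/\alpha!\le a(12n^2)^{|\alpha|}$. By (2.5), $\mathbb E|f|^{-1/4}\le C^{|\alpha|}a^{-1/4}$. So the event that $\xi$ is in the cube and $|\partial^\alpha f(\xi)|/\alpha!>n^{C|\alpha|}|f(\xi)|$ has probability at most $n^{-7|\alpha|}$.

There are at most $N^l$ multi-indices of order $l$, so these probabilities sum to at most $n^{-3}$. If none of the events occurs, Taylor's formula gives $|f(w)-f(\xi)|\le|f(\xi)|/2$ whenever $\|w-\xi\|_\infty\le n^{-C}/(3N)$. ☐

## 3 Column spaces of structured multipliers

In this section and the next one, $k=\lfloor n/2\rfloor$. Write $J=Q\Lambda Q$, where

$$Q=\sqrt{\tfrac2{n+1}}\,(\sin l\theta_j)_{j,l=1}^n,\qquad \Lambda=\operatorname{diag}(\lambda_j),\qquad \lambda_j=2\cos\theta_j,\qquad\theta_j=\tfrac{\pi j}{n+1}.$$

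The matrix $Q$ is symmetric and orthogonal. Let $P_x=\operatorname{diag}(I_x,0)$. The first lemma is of the type studied in [BT17], and we include its short proof.

**Lemma 3.1.** *If $\operatorname{rank}(\Lambda M-M\Lambda)\le d$ and $0<\varepsilon<1/2$, then each of $P_xM(I-P_x)$ and $(I-P_x)MP_x$ has at most $Cd\log n\log(1/\varepsilon)$ singular values above $\varepsilon\|M\|$.*

*Proof.* Shift $\Lambda$ by the midpoint of $\lambda_x$ and $\lambda_{x+1}$. The northeastern block $M_0$ then satisfies $\operatorname{rank}(\Lambda_1M_0-M_0\Lambda_2)\le d$, where the diagonal entries of $\Lambda_1$ and $-\Lambda_2$ lie in $[n^{-2},4]$. For $p>0$ and $f_p(z)=(z-p)/(z+p)$,

$$M_0-f_p(\Lambda_1)M_0f_p(-\Lambda_2)=-2p(\Lambda_1+p)^{-1}(\Lambda_1M_0-M_0\Lambda_2)(\Lambda_2-p)^{-1}.$$

So replacing $M_0$ with $f_p(\Lambda_1)M_0f_p(-\Lambda_2)$ is a change of rank at most $d$, and it preserves the rank assumption. Do this for all $p=2^in^{-2}\le8$ with $i\ge0$. The product of these $f_p$ has modulus at most $1/3$ on $[n^{-2},4]$, so the norm drops by a factor of at least 9. Repeat $O(\log(1/\varepsilon))$ times. Transposition handles the other block. ☐

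**Theorem 3.1.** *Let $d\ge1$, $\operatorname{dr}Y\le d$ and $\operatorname{cond}Y\le\kappa_0$. Let $E$ be the span of the first $k$ columns of $QY$. Put $r=Cd\log n\log(n\kappa_0)$.*

*a) Under volume sampling from $E$, with probability at least $1/2$ we have $\big||\mathcal S\cap[1,x]|-x/2\big|\le r$ for all $x=1,\dots,n$.*

*b) $\operatorname{vol}(e^{t\Lambda}E)\le\exp(12r|t|+8dt^2)$ for all real $t$.*

*Proof.* Fix $P=P_x$ and let $V$ consist of the first $k$ columns of $Q$. The squared norm of the $j$th row of $V$ differs from $k/(n+1)$ by at most $1/((n+1)\sin\theta_j)$. Hence $\operatorname{tr}V^TPV=x/2+O(\log n)$.

The commutator of $VV^T$ with $\Lambda$ has rank 2. The nonzero squared singular values of $(I-P)VV^TP$ are the nonzero numbers $p(1-p)$, where $p$ runs over the eigenvalues of $V^TPV$. Apply Lemma 3.1 with $\varepsilon=1/(4n^2\kappa_0)$. All but $r/4$ of these eigenvalues lie within $2\varepsilon^2$ of 0 or 1. By the trace estimate, $\|(I-P)y\|\le2\varepsilon\|y\|$ on a subspace of the range of $V$ of dimension at least $x/2-r/2$.

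Now apply Lemma 3.1 to $\tilde Y=QYQ$. After imposing at most $r/2$ more linear conditions, we also have $\|(I-P)\tilde YPy\|\le\varepsilon\|Y\|\|y\|$. For these $y$,

$$\|(I-P)\tilde Yy\|\le3\varepsilon\|Y\|\|y\|\le n^{-2}\|\tilde Yy\|.$$

Since $\tilde Yy\in E$, the matrix $E^HPE$ has at least $x/2-r$ eigenvalues in $[1-n^{-4},1]$. Exchanging $P$ and $I-P$ shows that it has at least $k-x/2-r$ eigenvalues in $[0,n^{-4}]$.

The generating function of $|\mathcal S\cap[1,x]|$ is $\det(I+(z-1)E^HPE)$. So this count is distributed as a sum of independent Bernoulli variables whose means are these eigenvalues. A union bound gives a).

We also have $|\operatorname{tr}E^HP_xE-x/2|\le2r$ for all $x$. Since $\sum\lambda_j=0$, summation by parts gives $|\operatorname{tr}E^H\Lambda E|\le12r$. Let $h(t)=\log\operatorname{vol}(e^{t\Lambda}E)$ and let $O_t$ be the orthogonal projector onto $e^{t\Lambda}E$. Then

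$$h(0)=0,\qquad h'(0)=\operatorname{tr}E^H\Lambda E,\qquad h''(t)=2\|(I-O_t)\Lambda O_t\|_F^2.$$

Because $J$ is tridiagonal and $\operatorname{dr}Y\le d$, we have $\dim(E+\Lambda E)\le k+d+1$. The same holds for $e^{t\Lambda}E$. Thus $(I-O_t)\Lambda O_t$ has rank at most $d+1$ and norm at most 2. This gives $h''\le16d$ and proves b). ☐

## 4 Hard inputs for all multipliers of a given displacement rank

**Theorem 4.1.** *Suppose that $d\ge1$, $\kappa\ge C$, $\kappa_0\ge1$, and that $H$ of (1.1) satisfies*
$$H\ge C\big(\log\kappa+\log n\log(n\kappa_0)\big).$$
*For every distribution of pairs $(X,Y)$ of complex $n\times n$ matrices with $\operatorname{dr}X,\operatorname{dr}Y\le d$, there is a real matrix $A$ with $\operatorname{cond}A\le\kappa$ such that*

$$\Pr\{\operatorname{cond}X\le\kappa_0,\ \operatorname{cond}Y\le\kappa_0,\ g(XAY)\le e^{cH}\}\le e^{-n}.$$

*Proof.* By Fubini's theorem it suffices to construct one random $A$ that works for each fixed pair with condition numbers at most $\kappa_0$. We arrange that the middle leading block has a tiny determinant, while its minors of slightly smaller order are much larger.

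**The input.** Put $\gamma=\kappa/9$, $q=\lceil\sqrt{nd\log\gamma}\rceil$, $m=800q$ and $s=k-m/2$. The assumption on $H$ gives $m\le n/10$ and $r\le q$, for $r$ of Theorem 3.1.

Define a permutation $\sigma$ of $\{1,\dots,n\}$ as follows.

- An even $j\le n-m$ goes to $j+m$. We call these $s$ indices *heavy* and denote their set by $S_*$.
- An odd $j>m$ goes to $j-m$.
- The odd indices in $[1,m]$ go to the even ones there, and the even indices in $(n-m,n]$ go to the odd ones there.

Thus $|\sigma(j)-j|\le m$. Let $W\mathbf e_j=w_j\mathbf e_{\sigma(j)}$, where $w_j=1$ for heavy $j$ and $w_j=1/\gamma$ otherwise.

Let $G$ and $G'$ be independent block tridiagonal matrices with blocks of size $b=4q$, the last possibly smaller, filled with independent standard Gaussian entries. A block has norm above $3\sqrt b$ with probability at most $e^{-b/2}$ [DS01]. So the event $\mathcal G=\{\|G\|,\|G'\|\le9\sqrt b\}$ has probability at least $1/2$. With $\eta=1/(18\sqrt b)$, put

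$$U=I+\eta G,\qquad U'=I+\eta G',\qquad A=QU'^TWUQ.$$

Our random input is $A$ conditioned on $\mathcal G$. It satisfies $\operatorname{cond}A\le9\gamma=\kappa$ and $\|A\|\ge1/4$.

Let $E$ and $F$ be the spans of the first $k$ columns of $QY$ and $QX^H$. Put $M=(U'F)^HW(UE)$, with singular values $\sigma_1\ge\dots\ge\sigma_k$. The smallest singular value of $(XAY)^{(k)}$ is at most $\|X\|\|Y\|\sigma_k$, and so

$$\chi(XAY)\ge1/(4\kappa_0^2\sigma_k).\tag{4.1}$$

**The determinant is small.** Assume $\mathcal G$. The Cauchy–Binet formula expands $\det M$ into at most $8^n$ terms

$$\pm\overline{\det F_{R'}}\,\det U'_{\sigma(S),R'}\Big(\prod_{j\in S}w_j\Big)\det U_{S,R}\,\det E_R .$$

Put $t=n\log\gamma/(16m)$. We have $|\det E_R|\le e^{-t\lambda(R)}\operatorname{vol}(e^{t\Lambda}E)$ and $|\det F_{R'}|\le e^{t\lambda(R')}\operatorname{vol}(e^{-t\Lambda}F)$.

If $\det U_{S,R}\ne0$, some bijection from $S$ to $R$ moves each index by less than $8q$. Then $|\lambda(R)-\lambda(S)|\le8\pi q$, and the same holds for $R'$ and $\sigma(S)$. By Theorem 3.1b, each term has modulus at most

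$$(3/2)^n\exp(24rt+16dt^2+16\pi qt)\prod_{j\in S}w_je^{t(\lambda_{\sigma(j)}-\lambda_j)}.$$

By the choice of $q$, $m$ and $t$, the exponential in front of the product is at most $\gamma^{n/160}$.

Since $t|\lambda_{\sigma(j)}-\lambda_j|\le\frac12\log\gamma$, an index that is not heavy contributes a factor at most $\gamma^{-1/2}$. A heavy index contributes at most 1. A heavy index in $[n/8,3n/4]$ has $\lambda_j-\lambda_{j+m}\ge2m/n$ and contributes at most $\gamma^{-1/8}$. Every $k$-set has at least $n/10$ indices in this interval, so the product is at most $\gamma^{-n/80}$. Therefore

$$|\det M|\le12^n\gamma^{-n/160}.\tag{4.2}$$

**The minors of order $s$ are not small.** In this step we do not condition on $\mathcal G$. Let $f$ be the vector of all $s\times s$ minors of $M$. It is affine in each row of $G$ and of $G'$.

Expand $f$ by the Cauchy–Binet formula over $s$-sets $S$ of rows of $UE$. Project orthogonally in $L^2$ onto the functions that have mean zero in each row of $G_{S_*}$ and of $G'_{\sigma(S_*)}$. Only $S=S_*$ survives, and we obtain

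$$\mathbb E\|f\|^2\ge\eta^{4s}\;\mathbb E\operatorname{vol}^2(G_{S_*}E)\;\mathbb E\operatorname{vol}^2(G'_{\sigma(S_*)}F).$$

The monomials in the minors $\det G_{S_*,R}$ are orthonormal. Hence $\mathbb E\operatorname{vol}^2(G_{S_*}E)=\sum_RN_R\operatorname{vol}^2E_R$, where $N_R$ counts the bijections $S_*\to R$ within the nonzero pattern of $G$. By Section 2.3, this sum is the expected number of injections $S_*\to\mathcal S$ within that pattern.

On the event of Theorem 3.1a, the $i$th element of $\mathcal S$ is within $2q$ of $2i$. Match these for $i\le s$, and then permute arbitrarily within groups of at most $q$ consecutive values of $i$. All resulting injections move indices by at most $b$, so they lie in the pattern. Since $l!\ge q^le^{-q}$, there are at least $q^se^{-n}$ of them. The same argument applies to $F$ and $\sigma(S_*)=\{2i:m/2<i\le k\}$.

As $\eta^2q$ is constant, $\mathbb E\|f\|^2\ge C^{-n}$. By Lemma 2.1 and Markov's inequality, $\|f\|\ge C^{-n}$ except with probability $e^{-n}/2$. Given $\mathcal G$, the exceptional probability is at most $e^{-n}$.

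**Conclusion.** We have $\|f\|\le2^n\sigma_1\cdots\sigma_s$. Divide (4.2) by this product. For $\gamma\ge C$ we get

$$\sigma_k^{m/2}\le C^n\gamma^{-n/160}\le\gamma^{-n/320}.$$

So $\sigma_k\le\gamma^{-n/(160m)}\le e^{-cH}$. Apply (4.1) and (2.1). The assumption on $H$ absorbs the powers of $\kappa$ and $\kappa_0$. ☐

## 5 Random Toeplitz-like multipliers and their minors

From now on indices are residues modulo $n$, and $k$ is arbitrary. Let $z_i=\exp(2\pi i\sqrt{-1}/n)$, $\Phi=n^{-1/2}(z_i^l)_{i,l=0}^{n-1}$ and $\widehat M=\Phi M\Phi^H$. Split the indices into two arcs, $\mathcal A_0=\{i:\operatorname{Re}z_i\ge0\}$ and its complement $\mathcal A_1$. Each has at least $n/3$ elements. Define a fixed matrix $K$ by

$$\widehat K_{il}=\frac1{z_i-z_l}\quad(i\in\mathcal A_0,\ l\in\mathcal A_1),\qquad\widehat K_{il}=0\quad\text{otherwise}.$$

It is real because $\widehat K_{-i,-l}=\overline{\widehat K_{il}}$. The commutators of $K$ and $K^T$ with $Z_1$ have rank 1.

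**Definition 5.1.** For $1\le d\le n$, take $4d+1$ independent circulant matrices $C_0$ and $C_{a,b}$ with real standard Gaussian first columns. A *multiplier of order $d$* is

$$Y=C_0Y_0,\quad Y_0=(I+N_1)(I+N_2),\quad N_1=\sum_{a=1}^dC_{a,1}KC_{a,2},\quad N_2=\sum_{a=1}^dC_{a,3}K^TC_{a,4}.$$

We have $\operatorname{rank}(Z_1Y-YZ_1)\le2d$. So $Y$ is Toeplitz-like, and $\operatorname{dr}Y\le4d+4$ by (2.2). Since $\widehat K$ is a circulant matrix multiplied by diagonal matrices, FFT applies $Y$ to a vector in $O(dn\log n)$ flops. Moreover $N_1^2=N_2^2=0$. Hence $Y_0^{-1}=(I-N_2)(I-N_1)$ is also polynomial in the random variables, which is the reason for this design.

The transform of a Gaussian circulant matrix is diagonal. Its entries in positions $\pm i$ are $\sqrt{n/2}\,(\xi_i\pm\sqrt{-1}\,\xi_i')$, or $\sqrt n\,\xi_i$ if $i=-i$. We call these $n$ independent standard Gaussian variables its *parameters*. Each parameter enters through a matrix of rank at most 2, so all minors below have degree at most 2 in it. Complex parameters in the unit polydisc produce every diagonal matrix of norm at most 1.

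**Lemma 5.1.** *Let $V$ consist of $k$ consecutive columns of $\Phi$. Let a $k$-set $\mathcal S$ satisfy $\big||\mathcal S\cap\mathcal I|-k|\mathcal I|/n\big|\le6$ for every cyclic interval $\mathcal I$. Then $\|V_{\mathcal S}^{-1}\|\le n^C$. Consequently every $r$ rows of $V_{\mathcal S}$ contain an $r\times r$ minor of modulus at least $n^{-Cr}$.*

*Proof.* The sequence $\log|z_{i+l}-z_i|$, $0<l<n$, is unimodal, is $O(\log n)$ in modulus, and sums to $\log n$. Summation by parts gives $\sum_{l\in\mathcal S\setminus\{i\}}\log|z_l-z_i|=O(\log n)$ for every $i$. So the Lagrange polynomials with nodes in $\mathcal S$ are at most $n^C$ in modulus at all $z_i$. These moduli are those of the entries of $VV_{\mathcal S}^{-1}$, a matrix of norm $\|V_{\mathcal S}^{-1}\|$. The last claim follows from the Cauchy–Binet formula. ☐

The following property says that row weights enlarge a volume at least as much as their average predicts, and by more if the weights are uneven. We write $\bar\psi_{\mathcal A}$ for the mean of $\psi$ on an arc $\mathcal A$, and fix a sufficiently large absolute constant $C_1$.

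**Definition 5.2.** Let $E$ have dimension $k$, where $0<k<n$, and put $\rho=k/n$. For an integer $1\le\mu\le n$ put $\nu=\min\{\mu,k\}$. Call a real vector $\psi$ *$\mu$-admissible* if $\mu\ge k$, or if $\psi\ge0$ has at most $\mu$ nonzero coordinates. The subspace $E$ is *$d$-spread* if the following hold for all $\mu$ and all $\mu$-admissible $\psi$.

a) $v_E(\psi)-\rho\Sigma\psi\ge-C_1\nu\log n$.

b) If $k\le n/2$, $\{\mathcal A,\mathcal A'\}=\{\mathcal A_0,\mathcal A_1\}$, $\Omega\subset\mathcal A$, $|\Omega|\le\mu$, and $j$ is an integer with $1\le j\le\nu$, then

$$v_E(\psi)-\rho\Sigma\psi\ge\frac j{32\mu}\sum_{i\in\Omega}(\psi_i-\bar\psi_{\mathcal A'})-C_1\frac{j^2}d\log\frac{en}\nu-C_1\nu\log n.$$

**Theorem 5.1.** *With probability at least $1-n^{-2}$, for all $0<k<n$, the span of the first $k$ columns of $\Phi Y_0$ and its orthogonal complement are both $d$-spread.*

*Proof.* The complement is spanned by the last $n-k$ columns of $\Phi Y_0^{-T}$. An $r\times r$ minor of $\Phi Y_0$ or of $\Phi Y_0^{-T}$ has total degree at most $4r$ in the parameters, and there are at most $2n^{2r}$ such minors. By Lemma 2.2a, the following hold with the stated probability:

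- all parameters have modulus at most $n$, so that $\|Y_0^{\pm1}\|\le n^C$;
- every such minor has modulus at least $n^{-Cr}$ times its maximum on the unit polydisc.

Let $E$ be one of our subspaces, let $k$ now denote its dimension, and let $V$ consist of the corresponding columns of $\Phi$. Let $L$ be $\widehat K$ or $\widehat K^H$, and let $N=\sum_{a\le d}D_aLD_a'$ for any diagonal matrices of norm at most 1. Some point of the polydisc turns the spanning columns of $E$ into $(I+N)V$. Therefore, for $|R|\le k$,

$$\operatorname{vol}E_R\ge n^{-C|R|}\,\big|\text{any maximal minor of }((I+N)V)_R\big|.\tag{5.1}$$

We may assume $\psi\ge0$, because adding a constant to $\psi$ changes neither inequality of Definition 5.2. We choose $R$ at random and average (2.4).

*Part a).* Start with the $k$-set $\{i:\lfloor\rho(i+1)\rfloor>\lfloor\rho i\rfloor\}$. Rotate all indices by a uniformly random amount. Then shift the indices of $\mathcal A'$ cyclically within that arc by an independent uniformly random amount. The resulting set $\mathcal S$ satisfies Lemma 5.1 and contains each index with probability $\rho$. Take $N=0$ and $R=\mathcal S\cap\operatorname{supp}\psi$. Then $|R|\le\nu$, and a) follows.

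*Part b) for $k<12$.* All $k\times k$ minors of $V$ are Vandermonde determinants of modulus at least $n^{-C}$. So in the preceding argument $\mathcal S$ may be any random $k$-set. With $\varepsilon=j/(32\mu)$, give it inclusion probabilities $\rho+\varepsilon$ on $\Omega$, $\rho-\varepsilon|\Omega|/|\mathcal A'|$ on $\mathcal A'$, and $\rho$ elsewhere. These numbers lie in $[0,1]$ and sum to $k$, so such a random set exists.

*Part b) for $k\ge12$.* Take $\mathcal S$ as in part a). We exchange a set $T\subset\mathcal S\cap\mathcal A'$ for a set $S\subset\Omega\setminus\mathcal S$.

Put $j'=\lceil j/8\rceil$ and $s=\lceil\mu/j'\rceil$. Let $S$ consist of every $s$th element of $\Omega\setminus\mathcal S$ along the arc, with a uniformly random offset. Then $|S|\le j'$, and each index of $\Omega$ lies in $S$ with probability $\varepsilon=(1-\rho)/s\ge j/(32\mu)$.

The set $\mathcal S\cap\mathcal A'$ has $k'\ge k/4\ge j'$ elements. List them cyclically, start at a uniformly random one, and select $|S|$ of them with step $\lfloor k'/j'\rfloor$. This is $T$. Given $S$, every index of $\mathcal A'$ is equally likely to lie in $T$.

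For $R=S\cup((\mathcal S\setminus T)\cap\operatorname{supp}\psi)$ we have $|R|\le\min\{k,2\nu\}$ and

$$\mathbb E\,\psi(R)=\rho\Sigma\psi+\varepsilon\sum_{i\in\Omega}(\psi_i-\bar\psi_{\mathcal A'}).\tag{5.2}$$

Consecutive elements of $S$, and of $T$, are at least $\nu/(8j)$ apart. Deal each set in order into $d$ classes, $S_a$ and $T_a$ respectively. Then $|S_a|=|T_a|\le q:=\lceil j/d\rceil$, and the gaps within a class are at least $\nu/(8q)$. Indices at distance $l$ in an arc give nodes at distance at least $4l/n$. Since $i!\ge q^ie^{-q}$, the product of the pairwise distances of the nodes in a class is at least

$$\prod_{0\le i<|S_a|}i!\Big(\frac\nu{2qn}\Big)^i\ge\exp\Big(-Cq^2\log\frac{en}\nu\Big).$$

Choose the matrix $L$ that is supported on $\mathcal A\times\mathcal A'$. In Cauchy's determinant formula for $L_{S_a,T_a}$, the denominator has modulus at most $2^{q^2}$. At most $\min\{j,d\}$ classes are nonempty, and so

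$$\prod_a|\det L_{S_a,T_a}|\ge\exp\Big(-C\Big(\frac{j^2}d+j\Big)\log\frac{en}\nu\Big).\tag{5.3}$$

Let $D_a$ be $t$ times the coordinate projector of $S_a$, and let $D_a'$ be the coordinate projector of $T_a$. A maximal minor of $((I+N)V)_R$ is a polynomial in $t$. Up to sign, its coefficient of $t^{|S|}$ is $\prod_a\det L_{S_a,T_a}$ times the minor of $V$ with the same columns and the rows $(R\setminus S)\cup T\subset\mathcal S$. Choose the columns by Lemma 5.1. For some $t$ with $|t|=1$, the polynomial is at least as large in modulus as this coefficient. Now (5.1) and (5.3) give

$$\log\operatorname{vol}E_R\ge-C\frac{j^2}d\log\frac{en}\nu-C\nu\log n.$$

With (2.4) and (5.2), this proves b) with $\varepsilon$ in place of $j/(32\mu)$. A convex combination with a) gives b) itself. ☐

## 6 Diagonal scaling of an oblique projector

Let $E,F\subset\mathbb C^n$ have dimension $k$, where $0<k<n$. Let $B$ and $M=F^HBE$ be nonsingular. Then the subspaces

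$$\mathcal E=E\oplus F^\perp,\qquad\Gamma=\{(x,Bx):x\in\mathbb C^n\}$$

of $\mathbb C^{2n}$ are complementary. Let $\Pi$ be the projector onto $\mathcal E$ along $\Gamma$. Decomposing a vector $(0,y)$ shows that the northeastern block of $\Pi$ is

$$\Pi_{12}=-EM^{-1}F^H.\tag{6.1}$$

We first find a diagonal scaling in which $\Pi$ has moderate norm. Then we show that the scaling cannot vary much.

**Lemma 6.1.** *(Cf. [R97].) Suppose $0<\varepsilon\le1$ and $F^H(I+\Delta_2)B(I+\Delta_1)E$ is nonsingular for all complex diagonal $\Delta_1,\Delta_2$ of norm at most $\varepsilon$. Then $\|e^{-\varphi}\Pi e^\varphi\|\le16n^3/\varepsilon$ for some $\varphi\in\mathbb R^{2n}$.*

*Proof.* The assumption implies $(I-\Delta)\mathcal E\cap\Gamma=\{0\}$ for all diagonal $\Delta$ with $\|\Delta\|\le\varepsilon/2$. Put $p=2n$. Let $\lambda\ge1$ be the Perron root of $|\Pi|=(|\Pi_{il}|)$ and let $u\ge0$ be a Perron vector.

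Take $y_i=u_i\zeta_i$, with independent $\zeta_i$ uniform in the unit disc. For each $i$, some $l$ has $|\Pi_{il}|u_l\ge\lambda u_i/p$. Hence $|(\Pi y)_i|<\lambda u_i/p^2$ with probability at most $p^{-2}$. So there is $y\ne0$ with $y=\Delta\Pi y$ for a diagonal $\Delta$ of norm at most $p^2/\lambda$. Since $(I-\Delta)\Pi y=\Pi y-y\in\Gamma$, we must have $\lambda<\lambda_0:=2p^2/\varepsilon$.

Let the numbers $e^{\varphi_i}$ be the coordinates of the positive vector $(\lambda_0I-|\Pi|)^{-1}(1,\dots,1)^T$. Then all entries of $e^{-\varphi}\Pi e^\varphi$ have modulus at most $\lambda_0$. ☐

For the rest of this section, subscripts 1 and 2 denote the two halves of a vector in $\mathbb R^{2n}$. We assume that $\tau\ge\log n$ and

$$\|B\|,\ \|B^{-1}\|,\ \|e^{-\varphi}\Pi e^\varphi\|\le e^\tau.\tag{6.2}$$

**Lemma 6.2.** *For real $h$, let $\psi=(\varphi-h)_+$ have $\mu$ nonzero coordinates. Then*

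$$v_E(-\psi_1)+v_F(\psi_2)+(\Sigma\psi_1-\Sigma\psi_2)_+\le C\mu\tau.\tag{6.3}$$

*Proof.* We may assume $h=0$. If $A_1\succeq A_2\succ0$ and $\Theta\succeq0$, then

$$\frac{\det(A_1+\Theta)}{\det(A_2+\Theta)}\le\frac{\det A_1}{\det A_2},\tag{6.4}$$

as one sees by differentiating the logarithm along $t\Theta$. For a subspace $W$ put $\delta_W=v_W(\psi-\varphi)-v_W(-\varphi)$. We bound $\delta_{\mathcal E}+\delta_\Gamma$ from both sides.

Let $P$ and $P'$ be the orthogonal projectors onto $e^{-\varphi}\mathcal E$ and $e^{-\varphi}\Gamma$. By (6.2), a unit vector $x$ is the sum of two vectors from these subspaces, each of norm at most $2e^\tau$. Taking inner products with $x$ gives $1\le2e^\tau(\|Px\|+\|P'x\|)$. Hence $P+P'\succeq\alpha I$ with $\alpha=e^{-2\tau}/8$. With $D=(e^{2\psi}-I)^{1/2}$, inequality (6.4) yields

$$e^{2(\delta_{\mathcal E}+\delta_\Gamma)}=\det(I+DPD)\det(I+DP'D)\ge\det(I+\alpha D^2)\ge\alpha^\mu e^{2\Sigma\psi}.$$

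So $\delta_{\mathcal E}+\delta_\Gamma\ge\Sigma\psi_1+\Sigma\psi_2-C\mu\tau$.

On the other hand, $e^{2(\psi-\varphi)}=I+\Theta$ and $e^{-2\varphi}=e^{-2\psi}+\Theta$ for the same diagonal $\Theta\succeq0$. So (6.4) gives $\delta_W\le-v_W(-\psi)$. By (2.3),

$$\delta_{\mathcal E}\le-v_E(-\psi_1)-v_F(\psi_2)+\Sigma\psi_2.$$

The matrix $B^H(I-e^{-2\psi_2})B$ has rank at most $\mu$, and therefore

$$\begin{aligned}\det(I+B^HB)&\le(1+\|B\|^2)^\mu\det(I+B^He^{-2\psi_2}B)\\&\le(1+\|B\|^2)^\mu e^{2\Sigma\psi_1}\det(e^{-2\psi_1}+B^He^{-2\psi_2}B).\end{aligned}$$

Thus $\delta_\Gamma\le\Sigma\psi_1+C\mu\tau$. Viewing $\Gamma$ as the graph of $B^{-1}$ also gives $\delta_\Gamma\le\Sigma\psi_2+C\mu\tau$. These bounds together give (6.3). ☐

**Theorem 6.1.** *If (6.2) holds and $E$, $F$, $E^\perp$ and $F^\perp$ are $d$-spread, then*

$$\max\varphi-\min\varphi\le C\big(\sqrt{n\tau/d}+\tau\log n\big).$$

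*A bound of the same form holds for $\log\|M^{-1}\|$.*

*Proof.* Exchanging the halves of $\mathbb C^{2n}$ replaces $(E,F,B)$ with $(F^\perp,E^\perp,B^{-1})$. So we may assume $\rho=k/n\le1/2$. Put

$$H_\nu=\tau+\sqrt{(\nu\tau/d)\log(en/\nu)}.$$

In Definition 5.2b choose $j=\min\{\nu,\lceil\sqrt{\nu\tau d/\log(en/\nu)}\rceil\}$. For $\mu$-admissible $\psi\in\mathbb R^n$ and $\Omega\subset\mathcal A$ with $|\Omega|\le\mu$, we obtain

$$v_F(\psi)-\rho\Sigma\psi=O(\nu\tau)\quad\Longrightarrow\quad\sum_{i\in\Omega}(\psi_i-\bar\psi_{\mathcal A'})\le C\mu H_\nu.\tag{6.5}$$

**Step 1: most coordinates.** Let $a_1$ and $a_2$ be the means of $\varphi_1$ and $\varphi_2$. Put $\beta_1=v_E(-\varphi_1)+ka_1$ and $\beta_2=v_F(\varphi_2)-ka_2$. Both are at least $-Ck\tau$ by Definition 5.2a.

By (6.1), the product of the $k$ nonzero singular values of $e^{-\varphi_1}\Pi_{12}e^{\varphi_2}$ is $\exp(v_E(-\varphi_1)+v_F(\varphi_2))/|\det M|$. This product and $|\det M|$ are both at most $e^{k\tau}$. Hence

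$$\beta_1+\beta_2+k(a_2-a_1)\le2k\tau.$$

Lemma 6.2 with $h<\min\varphi$ gives $\beta_1+\beta_2+(n-k)(a_1-a_2)\le Cn\tau$. The two inequalities imply $|a_1-a_2|\le C\tau$ and $\beta_2\le Ck\tau$.

Apply (6.5) to $\varphi_2$. The choice $\mu=n$, $\Omega=\mathcal A$ shows that both arc means are within $CH_k$ of $a_2$. The choice $\mu=k$ then shows that any $k$ or fewer coordinates of $\varphi_2-a_2$ in one arc sum to at most $CkH_k$. So for a suitable $h_0=a_2+CH_k$, fewer than $k$ coordinates of $\varphi_2$ in each arc exceed $h_0$, and

$$\Sigma(\varphi_2-h_0)_+\le CkH_k.\tag{6.6}$$

**Step 2: the remaining coordinates.** Let $h\ge h_0$ and let $\psi=(\varphi-h)_+$ have $\mu>0$ nonzero coordinates. Definition 5.2a for $E^\perp$ and (2.3) give $v_E(-\psi_1)\ge-\rho\Sigma\psi_1-C\mu\tau$. Substituting into (6.3),

$$\big[v_F(\psi_2)-\rho\Sigma\psi_2\big]+\tfrac12(\Sigma\psi_1-\Sigma\psi_2)_+\le C\mu\tau.$$

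The bracket is at least $-C\mu\tau$. So it is $O(\mu\tau)$, and $\Sigma\psi_1\le\Sigma\psi_2+C\mu\tau$.

Suppose $\mu\le k/3$. Apply (6.5) to $\psi_2$ in each arc, with $\Omega$ the part of its support in that arc. Adding the two inequalities gives $(1-3\mu/n)\Sigma\psi_2\le C\mu H_\mu$, and here $3\mu/n\le1/2$. If $\mu>k/3$, use (6.6) instead. In both cases

$$\Sigma\psi\le C\mu\,w(\mu),\qquad w(\mu)=\begin{cases}H_\mu,&\mu\le k/3,\\ \tau+kH_k/\mu,&\mu>k/3.\end{cases}$$

Therefore raising $h$ by $2Cw(\mu)$ at least halves $\mu$. Starting from $h_0$, we reach $\mu=0$ in $O(\log n)$ steps. Along the way, the ratios $k/\mu$ with $\mu>k/3$ sum to at most 6, and the values $\sqrt{\mu\log(en/\mu)}$ with $\mu\le k/3$ sum to $O(\sqrt n)$. Since $H_k\le\tau+\sqrt{n\tau/d}$,

$$\max\varphi\le a_2+C\big(\sqrt{n\tau/d}+\tau\log n\big).$$

**Step 3: duality.** The matrix $I-\Pi^H$ projects onto $E^\perp\oplus F$ along $\Gamma^\perp=\{(-B^Hy,y)\}$. After exchanging halves, it is the projector of the triple $(F,E,-B^H)$. It satisfies (6.2) with the scaling $(-\varphi_2,-\varphi_1)$ and with $2\tau$ in place of $\tau$. Steps 1 and 2 applied to this triple give

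$$\min\varphi\ge a_1-C\big(\sqrt{n\tau/d}+\tau\log n\big).$$

Since $|a_1-a_2|\le C\tau$, the first claim follows. Finally, $\|M^{-1}\|\le\|\Pi\|\le\exp(\tau+\max\varphi-\min\varphi)$. ☐

## 7 The optimal growth for a given displacement rank

**Theorem 7.1.** *Let $A$ be a real or complex $n\times n$ matrix with $\operatorname{cond}A\le\kappa$. Let $Y$ and $X^T$ be independent multipliers of order $d$, where $1\le d\le n$. With probability at least $1-1/n$, we have $\operatorname{cond}X,\operatorname{cond}Y\le n^C$ and*

$$g(XAY),\ \chi(XAY)\le\exp\left(C\sqrt{\frac{n\log(n\kappa)}d}+C\log n\,\log(n\kappa)\right).$$

*Proof.* Assume $\|A\|=1$, and write $Y=C_0Y_0$ and $X^T=C_0'Y_0'$. The minor $f_k=\det(XAY)^{(k)}$ is a nonzero polynomial in the parameters (cf. [PZ17]). Indeed, set $Y_0=Y_0'=C_0'=I$ and $\widehat C_0=\operatorname{diag}(x_i)$, and let $V$ consist of the first $k$ columns of $\Phi$. Then

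$$f_k=\sum_{|S|=k}\det\big((V^H\widehat A)_{\cdot,S}\big)\det V_S\prod_{i\in S}x_i .$$

Here $V^H\widehat A$ has rank $k$, and no Vandermonde determinant $\det V_S$ vanishes.

So for almost all $Y_0$ and $Y_0'$, each $f_k$ is a nonzero polynomial in the parameters of $C_0$ and $C_0'$. Apply Lemma 2.2b for $k=1,\dots,n$, and apply Theorem 5.1 to both multipliers. With probability at least $1-1/n$, the following hold:

- all parameters have modulus at most $n$;
- all the subspaces of Theorem 5.1 are $d$-spread;
- no $f_k$ vanishes under complex changes of size at most $n^{-C}$ in the parameters of $C_0$ and $C_0'$.

For $k=n$, the last property shows that the eigenvalues of $C_0$ and $C_0'$ have modulus at least $n^{-C}$. Hence $C_0$, $C_0'$, $Y_0$, $Y_0'$ and their inverses have norms at most $n^C$. This bounds $\operatorname{cond}X$, $\operatorname{cond}Y$ and $\|(XAY)^{-1}\|$.

For $k<n$, let $E$ and $F$ be the spans of the first $k$ columns of $\Phi Y_0$ and $\Phi Y_0'$. Put $B=\Phi C_0'^TAC_0\Phi^H$. Then

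$$\|((XAY)^{(k)})^{-1}\|\le n^C\|(F^HBE)^{-1}\|.$$

Multiplying $B$ on both sides by diagonal matrices near $I$ amounts to a small complex change of the parameters of $C_0$ and $C_0'$. So Lemma 6.1 applies with $\varepsilon=n^{-C}$, and (6.2) holds with $\tau=C\log(n\kappa)$. Theorem 6.1 bounds $\chi$, and (2.1) bounds $g$. ☐

Fix a constant $p$ at least as large as the exponent in the bound on $\operatorname{cond}X$ in Theorem 7.1. Say that a distribution of pairs $(X,Y)$ with $\operatorname{dr}X,\operatorname{dr}Y\le d$ *guarantees growth $t$* if

$$\Pr\{\operatorname{cond}X\le n^p,\ \operatorname{cond}Y\le n^p,\ g(XAY)\le t\}\ge\tfrac12$$

for every real $A$ with $\operatorname{cond}A\le\kappa$. Let $g^*(n,d,\kappa)$ be the infimum of the values $t$ that some distribution guarantees.

**Corollary 7.1.** *There is $c_p>0$ such that, for $\kappa\ge n$ and $8\le d\le c_p\,n/(\log\kappa\,\log^2n)$,*

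$$c\sqrt{\frac{n\log\kappa}d}\le\log g^*(n,d,\kappa)\le C\sqrt{\frac{n\log\kappa}d}.$$

*Proof.* In this range $H\ge c_p^{-1/2}\log\kappa\log n$. For small $c_p$, Theorem 4.1 therefore applies with $\kappa_0=n^p$. For the upper bound, use multipliers of order $\lfloor(d-4)/4\rfloor\ge d/12$ in Theorem 7.1. Since $\log(n\kappa)\le2\log\kappa$, both terms of its exponent are $O(H)$. ☐

**Remark 7.1.** Let $\kappa$ lie between a large constant and a fixed power of $n$. Theorems 4.1 and 7.1 then show that polynomially conditioned multipliers can guarantee growth $\exp(\log^{O(1)}n)$ if and only if their displacement rank may be as large as $n/\log^{O(1)}n$.

**Remark 7.2.** Two gaps remain. For $C\le\kappa<n$, the main terms of our two exponents differ by a factor of order $\sqrt{\log n/\log\kappa}$. For $d$ beyond the range of Corollary 7.1, we have not determined the order of $\log g^*$.

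**Remark 7.3.** The hard inputs of Section 4 are general matrices with condition number bounded by $\kappa\ge C$. Theorem 4.1 makes no claim about inputs restricted to be Toeplitz-like or orthogonal. Its constant $c$ is very small, so it does not conflict with the favorable tests in [PQZ09]. We have run no numerical experiments.
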